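\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}

\begin{document}
\title[Frequency mixing and backward Lipschitz stability]{Frequency mixing and backward Lipschitz stability of autonomous stochastic parabolic equations on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the equation $\dd y-\Delta y\dd t=-ay\dd t+by\dd W$ on the torus, with one scalar Brownian motion and smooth, deterministic, time-independent coefficients. We ask whether the terminal state bounds the earlier states in mean square, without an a priori bound on the initial datum. This is false for constant $b$. We prove that
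$\E\norm{y(t)}^2\le\exp(Ct^{-1}\log^2(e+t^{-1}))\,\E\norm{y(T)}^2$ for $0<t\le T$
as soon as a bracket condition holds at a single point. The noise may be supported in an arbitrarily small ball. The order of the exponent is optimal when $a=0$ and $b$ is a trigonometric polynomial. When the coefficients are moreover analytic, we characterize backward Lipschitz stability by their Fourier supports. For $a=0$ it holds if and only if $b$ is not invariant along any direction. We deduce, for all such analytic coefficients, that a drift control which stops before the terminal time never gives approximate controllability.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

\subsection*{Motivation and deterministic background}

Recovering the past of a heat flow from its final state is the standard example of an ill-posed problem. Between the times $t$ and $T$, the energy of a Fourier mode of frequency $k$ is multiplied by $e^{-2\abs k^2(T-t)}$, so no inequality $\norm{y(t)}\le C\norm{y(T)}$ holds for all solutions. Logarithmic convexity \cite{AN} gives a H\"older estimate under an a priori bound on the initial datum.

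Liu and Wu \cite{LiuWu} recently studied the controllability of the heat equation on the torus with a multiplicative noise $by\dd W$. Two of their remarks lead to our question. In \cite[Remark~2.7]{LiuWu} they explain that a nonconstant $b$ mixes frequencies, which is the main obstacle in their work and in \cite{LW26}. In \cite[Remark~2.8]{LiuWu} they note that the inequality
\begin{equation}\label{eq:question}
\E\norm{y(t)}^2\le C\,\E\norm{y(T)}^2,\qquad 0<t<T,
\end{equation}
whose analogue holds for the adjoint equation, fails for the forward equation. Their example has no noise. We ask whether frequency mixing can restore \eqref{eq:question}, and for which coefficients.

A heuristic computation suggests that it can. For $b=\cos x$ on the circle, a mode of frequency $K$ reaches frequency zero after $K$ interactions with the noise. The fraction of the energy that does so is roughly $(K!)^{-2}$, far more than the fraction $e^{-2tK^2}$ that survives without noise. The energy present at a positive time should therefore sit at low frequencies. A proof must exclude cancellations for every initial datum. It must also allow for the facts that $b$ shifts frequencies only in the direction of $\nabla b$, and that $b$ may vanish on most of the torus.

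\subsection*{The stochastic problem backward in time}

L\"u \cite[Theorems~1.2 and 1.3]{Lu} proved a conditional H\"older estimate for stochastic parabolic equations backward in time, see also the survey \cite{LWs}. Barbu and R\"ockner \cite[Theorem~2.1]{BR} obtained a pathwise estimate whose constant depends exponentially on the Dirichlet quotient of the solution. These results allow much more general coefficients than ours. They include equations without noise, so they cannot give \eqref{eq:question}. In \cite[Remark~3.1]{BR} it is asked, on a bounded domain, whether the terminal states are dense in mean square, and whether a solution of the adjoint equation is determined by its initial value.

That noise drives energy to low frequencies is the idea behind the work of Hairer and Rosati \cite{HR}. For nondegenerate noises with translation invariant law, they construct a Lyapunov functional for the process $y/\norm y$. Their results cover systems and hyperviscous equations, but the resulting bounds at a fixed time depend on the initial datum. We are not aware of a published estimate of the form \eqref{eq:question} that is uniform over all solutions.

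\subsection*{Contributions and comparison with existing work}

In all our results $a$ and $b$ are smooth, deterministic and independent of time.

Theorem \ref{thm:main} gives \eqref{eq:question}, and a bound for the mean square Dirichlet quotient that does not depend on the solution, under a rank condition at one point of the torus. Apart from smoothness, nothing is required of the coefficients away from that point. Under this condition the H\"older exponent becomes one and the a priori bound disappears. Proposition \ref{prop:sharp} shows that the growth of our constant as $t\to0$ cannot be improved in general.

Theorem \ref{thm:char} answers the question completely for analytic coefficients. The estimate fails exactly when the variables separate and one group of them does not feel the noise. The drift matters here. A noise that depends on one variable suffices in any dimension if $a$ couples that variable to the others.

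Theorem \ref{thm:reach} concerns the control problem of \cite{LiuWu}, again for analytic coefficients. If the control stops before $T$ and $b$ is not constant, the closure of the reachable set obeys a Bernstein inequality in at least one direction. This yields, for our coefficients, the necessity half of \cite[Theorem~2.4]{LiuWu}, whose proof there has a gap (Remark \ref{rem:gap}). It also answers the periodic version of the two questions of \cite{BR} in the negative for these coefficients.

The main new step is Lemma \ref{lem:prod}. It extracts from the Wiener chaos expansion a product of $m$ multipliers at cost $m^{Cm}$, with an error that is small relative to the product itself. This lets us isolate an exponentially small part of the solution near the chosen point and shift it to low frequency. Several other ingredients are borrowed. The brackets are modelled on H\"ormander's parabolic condition, and the use of $\abs{\nabla f}^2$ to generate new multipliers is familiar from bilinear control \cite{DN}. We use the spectral inequality of \cite{LR,JL}. The final iteration is Nash's argument \cite{Nash}, in the form used with super Poincar\'e inequalities \cite{Wang}. Lemma \ref{lem:rigid} is related to the rigidity of Riemannian foliations of compact flat manifolds \cite{GW}, but we prove it directly.

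\subsection*{Organisation}

The results are stated in Section \ref{sec:form}. Section \ref{sec:aux} establishes a Nash type inequality and analyses the rank condition. The main results are proved in Section \ref{sec:proof}.

\section{Problem formulation and main results}\label{sec:form}

\subsection{Notation and the equations}

Fix $T>0$ and $n\ge1$, and let $\T^n=(\R/2\pi\Z)^n$. The scalar product and norm of the complex space $L^2(\T^n)$ are $\langle\cdot,\cdot\rangle$ and $\norm\cdot$. Let $W$ be a scalar Brownian motion, and let $\mathbb F=(\mathcal F_t)$ be the augmented filtration generated by $W$ and an independent $\sigma$-algebra $\mathcal F_0$. Throughout, $a,b\in C^\infty(\T^n;\R)$ depend on $x$ only. We consider
\begin{equation}\label{eq:fwd}
\begin{cases}
\dd y-\Delta y\dd t=-a\,y\dd t+b\,y\dd W(t)&\text{in }\T^n\times(0,T),\\
y(0)=y_0\in L^2_{\mathcal F_0}(\Omega;L^2(\T^n)).
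\end{cases}
\end{equation}
There is a unique solution in $L^2_{\mathbb F}(\Omega;C([0,T];L^2))\cap L^2_{\mathbb F}(0,T;H^1)$, see \cite[Chapter~3]{LZ}. Put $A=\Delta-a$ and $\beta=\max\abs b$.

We identify functions with multiplication operators. Set $b_0=b$ and $b_{j+1}=[A,b_j]$, so that $b_j$ is a differential operator of order at most $j$. Let $\mathcal W$ be the real span of the identity and of the words $b_{\alpha_l}\cdots b_{\alpha_1}$. It is an algebra, stable under $[A,\cdot\,]$. Let $\B$ be the algebra of the functions that belong to $\mathcal W$. For $f,g\in\B$ we have
\begin{equation}\label{eq:gamma}
X_f:=[A,f]=2\nabla f\cdot\nabla+\Delta f\in\mathcal W,\qquad
\Gamma(f,g):=\nabla f\cdot\nabla g=\tfrac12[X_f,g]\in\B .
\end{equation}
Thus $\B$ contains $b$, $\abs{\nabla b}^2$, $\nabla b\cdot\nabla\abs{\nabla b}^2$, and so on.

\begin{definition}[Rank condition]\label{def:rank}
The pair $(a,b)$ satisfies the rank condition if there are $F_1,\dots,F_n\in\B$ whose gradients are linearly independent at some point.
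\end{definition}

Write $\sigma(f)=\{k:\hat f(k)\ne0\}$ for the Fourier support of $f$.

\begin{definition}[Mixed directions]\label{def:H}
Let $H_0$ be the real span of $\sigma(b)$. Let $H_{j+1}$ be the span of $H_j$ and of all $k\in\sigma(a)$ that are not orthogonal to $H_j$. We put $H_*=\bigcup_jH_j\subset\R^n$.
\end{definition}

By induction on $j$, $H_*$ is the smallest subspace $H$ of $\R^n$ such that
\begin{equation}\label{eq:split}
\sigma(b)\subset H,\qquad\sigma(a)\subset H\cup H^\perp .
\end{equation}

\subsection{Main results}

\begin{theorem}[Backward Lipschitz stability]\label{thm:main}
Assume the rank condition. There is $C=C(a,b,T)$ such that, with $\Theta(t)=\exp\big(Ct^{-1}\log^2(e+t^{-1})\big)$, every solution of \eqref{eq:fwd} satisfies
\begin{align}
\E\norm{y(t)}^2&\le\Theta(t)\,\E\norm{y(s)}^2,&&0<t\le s\le T,\label{eq:back}\\
\E\norm{\nabla y(t)}^2&\le\Theta(t)\,\E\norm{y(t)}^2,&&0<t\le T.\label{eq:freq}
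\end{align}
\end{theorem}

For analytic coefficients the rank condition is also necessary, and it can be read from the Fourier supports.

\begin{theorem}[Characterization in the analytic class]\label{thm:char}
Let $a$ and $b$ be real analytic and let $0<t<T$. The following are equivalent.
\begin{enumerate}
\item $H_*=\R^n$.
\item The rank condition holds.
\item There is $C$ such that $\E\norm{y(t)}^2\le C\,\E\norm{y(T)}^2$ for all solutions of \eqref{eq:fwd}.
\item There is $C$ such that $\E\norm{\nabla y(t)}^2\le C\,\E\norm{y(t)}^2$ for all solutions of \eqref{eq:fwd}.
\end{enumerate}
For $a=0$ they hold if and only if $e\cdot\nabla b\not\equiv0$ for every $e\in\R^n\setminus\{0\}$.
\end{theorem}

\begin{proposition}[Optimality of the constant]\label{prop:sharp}
Let $a=0$ and let $b$ be a trigonometric polynomial. There is $c>0$ such that, for every sufficiently small $t>0$, some nonzero solution of \eqref{eq:fwd} satisfies
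\[
\E\norm{y(t)}^2\ge\exp\big(ct^{-1}\log^2(1/t)\big)\,\E\norm{y(T)}^2 .
\]
\end{proposition}

\subsection{The structure of the reachable set}

Let $D\subset\T^n\times(0,T)$ be measurable. As in \cite{LiuWu}, let $\mathcal Y$ be the set of terminal values $y(T)$ of
\[
\dd y-\Delta y\dd t=(-a\,y+\chi_Du)\dd t+b\,y\dd W(t),\qquad y(0)=0,
\]
where $u$ runs through $L^2_{\mathbb F}(0,T;L^2(\T^n))$. Approximate controllability means that $\mathcal Y$ is dense in $L^2_{\mathcal F_T}(\Omega;L^2(\T^n))$. The adjoint equation is
\begin{equation}\label{eq:bwd}
\dd z+\Delta z\dd t=(a\,z-b\,Z)\dd t+Z\dd W(t).
\end{equation}

\begin{theorem}[Controls that stop early]\label{thm:reach}
Let $a$ and $b$ be real analytic, and let $D\cap(\T^n\times(t_*,T))$ have measure zero for some $t_*\in[0,T)$.
\begin{enumerate}
\item There is $C$ such that $\E\norm{e\cdot\nabla\eta}^2\le C\,\E\norm\eta^2$ for all $\eta\in\overline{\mathcal Y}$ and all unit vectors $e\in H_*$.
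\item If $H_*=\R^n$, every $\eta\in\overline{\mathcal Y}$ is the terminal value of an adapted solution of the uncontrolled equation on $(t_*,T]$.
\item Whatever $H_*$ is, $\mathcal Y$ is not dense, and \eqref{eq:bwd} has a solution with $z=0$ on $[0,t_*]$ and $z(T)\ne0$.
\end{enumerate}
\end{theorem}

\subsection{Remarks}

\begin{remark}[Examples]\label{rem:ex}
For $n=1$ the rank condition holds whenever $b$ is not constant. For constant $b$, the solution is a scalar process times $e^{tA}y_0$. On the circle, \eqref{eq:question} therefore holds for smooth coefficients if and only if $b$ is not constant.

In any dimension, suppose that $b=\frac12\sum_i\kappa_ix_i^2$ near the origin, with distinct nonzero $\kappa_i$. Put $F_1=b$ and $F_{j+1}=\frac12\Gamma(b,F_j)$. Then $F_j=\frac12\sum_i\kappa_i^jx_i^2$ near the origin, and the Jacobian of $(F_1,\dots,F_n)$ is a nonzero multiple of $x_1\cdots x_n$. So the rank condition holds for every $a$. Such a $b$ can be arbitrarily small and supported in an arbitrarily small ball.

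Finally let $n\ge2$ and $b=\cos x_1$. By Theorem \ref{thm:char}, \eqref{eq:question} holds for $a=\sum_{j<n}\cos(x_j+x_{j+1})$ and fails for $a=\sum_j\cos x_j$.
\end{remark}

\begin{remark}[Necessity of terminal accumulation]\label{rem:gap}
Non-density of $\mathcal Y$ is asserted in \cite[Theorem~2.4]{LiuWu} for random, time-dependent analytic coefficients. The proof in \cite[Section~4.4]{LiuWu} sets $Z=1$ and solves \eqref{eq:bwd} forward from $z(T-\delta)=0$. That initial value problem is ill posed. For $a=0$ and $b=b(x)$ it would give
\[
\E\,\hat z(T,k)=-\hat b(k)\abs k^{-2}\big(e^{\delta\abs k^2}-1\big),\qquad k\ne0,
\]
which is unbounded in $k$ for $b=(2-\cos x_1)^{-1}$. Theorem \ref{thm:reach} proves the assertion for deterministic, time-independent coefficients by a different argument. The sufficiency half of their theorem is not affected.
\end{remark}

\begin{remark}[Scope]
Our estimates hold in mean square and use the independence of $y_0$ and $W$. We claim no pathwise bound, and nothing for random or time-dependent coefficients. For $n\ge2$ we do not characterize \eqref{eq:question} among smooth coefficients that are not analytic.
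\end{remark}

\section{Auxiliary results}\label{sec:aux}

In this section and in Section \ref{subsec:pfmain} we work on an arbitrary flat torus $\T=\R^n/\mathcal L$, with frequencies in the dual lattice. This generality is needed for Theorem \ref{thm:reach}. Adding a constant $c$ to $a$ multiplies $y$ by $e^{-ct}$ and changes neither $\B$ nor $H_*$. We therefore assume $a\ge0$, so that $e^{sA}$ is a contraction of $L^2$. Constants may depend on $\T$, $a$, $b$ and $T$.

\subsection{Second moments}

For $s$ in the simplex $\mathcal S_l(\tau)=\{0<s_1<\dots<s_l<\tau\}$ put
\[
U_\tau(s)=e^{(\tau-s_l)A}\,b\,e^{(s_l-s_{l-1})A}\,b\cdots b\,e^{s_1A}.
\]
For $l=0$ we take $U_\tau=e^{\tau A}$ and omit integration over the simplex. Define a seminorm on $L^2(\T)$ by
\begin{equation}\label{eq:N}
N_\tau(v)^2=\sum_{l\ge0}\int_{\mathcal S_l(\tau)}\norm{U_\tau(s)v}^2\dd s .
\end{equation}

\begin{lemma}[Chaos expansion]\label{lem:chaos}
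For $0\le r<t\le T$, every solution of \eqref{eq:fwd} satisfies
\begin{equation}\label{eq:chaos}
\E\norm{y(t)}^2=\E\,N_{t-r}(y(r))^2,\qquad
\E\norm{y(t)}_{H^1}^2\le\frac C{t-r}\,\E\norm{y(r)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=t-r$. Iterating the mild formulation writes $y(t)$ as an orthogonal series of iterated It\^o integrals with kernels $U_\tau(s)y(r)$. The It\^o isometry gives the identity. One of the $l+1$ semigroup factors of $U_\tau(s)$ has length at least $\tau/(l+1)$, and all factors are bounded on $L^2$ and on $H^1$. Hence $\norm{U_\tau(s)}^2_{L^2\to H^1}\le C^{l+1}(l+1)/\tau$. As $\mathcal S_l(\tau)$ has volume $\tau^l/l!$, the series converges in $L^2(\Omega;H^1)$ with the stated bound.
\end{proof}

We say that a bounded operator $M$ on $L^2(\T)$ has \emph{duration} $h$ and \emph{cost} $c$ if
\[
N_\tau(Mv)\le c\,N_{\tau+h}(v)\qquad\text{for all }\tau\ge0,\ v\in L^2(\T).
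\]
Under composition, durations add and costs multiply. In a sum of operators of equal duration, costs add. Splitting the times in \eqref{eq:N} at $h$ gives
\[
N_{\tau+h}(v)^2=\sum_{l\ge0}\int_{\mathcal S_l(h)}N_\tau\big(U_h(s)v\big)^2\dd s .
\]
Hence $e^{hA}$ has duration $h$ and cost $1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cost}
\int_{\mathcal S_l(h)}g(s)U_h(s)\dd s\quad\text{has duration $h$ and cost }\norm g_{L^2(\mathcal S_l(h))}.
\end{equation}

\subsection{Long products of multipliers}

The next lemma does not use the rank condition.

\begin{lemma}[Products with a relative error]\label{lem:prod}
Let $\mathcal K$ be a bounded subset of a finite dimensional subspace of $\B+i\B$, with $\abs{f-1}\le1/2$ on $\T$ for all $f\in\mathcal K$. Let $\phi$ be a finite linear combination of eigenfunctions of $A$, and let $p\ge1$. There is $C$ such that
\begin{equation}\label{eq:prod}
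\abs{\langle f_1\cdots f_mv,\phi\rangle}\le m^{Cm}N_\tau(v)+Cm^{-p}\norm{f_1\cdots f_mv}
\end{equation}
for all $m\ge2$, $f_1,\dots,f_m\in\mathcal K$, $1/m\le\tau\le T$ and $v\in L^2(\T)$.
\end{lemma}

\begin{proof}
Step 1. We collect bounds for conjugated operators. Put $\Psi_i=\sum_{j>i}\log f_j$ for $0\le i\le m$, with the principal logarithm. Let $\Psi$ be any of the functions $\Psi_i$ or $-\overline{\Psi_i}$. Then $\Psi/m$ lies in a bounded subset of $C^\infty(\T)$ that depends only on $\mathcal K$. Write
\[
L^\Psi=e^\Psi Le^{-\Psi},\qquad\norm u_k=\norm{(1-m^{-2}\Delta)^{k/2}u},\quad k=0,1,2,\dots
\]
The constants below may depend on $k$, but not on $m$ or $\Psi$.

Conjugation replaces $\nabla$ by $\nabla-\nabla\Psi$. Therefore
\begin{equation}\label{eq:conj}
\norm{L^\Psi u}_k\le Cm^j\norm u_{k+j}
\end{equation}
for a fixed differential operator $L$ of order at most $j$, and $\norm{(A^\Psi-\Delta)u}_k\le Cm^2\norm u_{k+1}$. Moreover $\langle\Delta u,u\rangle_k=m^2(\norm u_k^2-\norm u_{k+1}^2)$. So $u(s)=(e^{sA})^\Psi u_0$ satisfies
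\[
\frac{\mathrm d}{\mathrm ds}\norm u_k^2+m^2\norm u_{k+1}^2\le Cm^2\norm u_k^2 .
\]
For $0<s\le m^{-2}$ we obtain
\begin{equation}\label{eq:semi}
\begin{gathered}
\norm{(e^{sA})^\Psi}_{k\to k}\le e^{Cm^2s},\qquad
\norm{(e^{sA})^\Psi}_{0\to k}\le C(m^2s)^{-k/2},\\
\norm{(e^{sA})^\Psi-I}_{k+2\to k}\le Cm^2s .
\end{gathered}
\end{equation}
The first bound is Gronwall's lemma. Together with the integrated energy inequality it gives $m^2s\norm{u(s)}_{k+1}^2\le C\norm{u_0}_k^2$, and iteration gives the second. The third follows by integrating $u'=A^\Psi u$.

Step 2. We approximate one multiplier. For a word $w=b_{\alpha_l}\cdots b_{\alpha_1}$, fix $\chi\in C_c^\infty(\mathcal S_l(1))$ with integral one and put
\[
M_h(w)=\int\chi(s)\,e^{h(1-s_l)A}\,b_{\alpha_l}\,e^{h(s_l-s_{l-1})A}\cdots b_{\alpha_1}\,e^{hs_1A}\dd s .
\]
For the identity put $M_h(I)=e^{hA}$. Differentiating $U_h(hs)$ in $s_i$ replaces the $i$th factor $b$ by $-h[A,b]$, and similarly for higher derivatives. Integration by parts gives
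\[
M_h(w)=h^{-\abs\alpha}\int\partial^\alpha\chi(s)\,U_h(hs)\dd s .
\]
By \eqref{eq:cost}, this operator has duration $h$ and cost $Ch^{-\abs\alpha-l/2}$. Now replace the semigroup factors in the definition of $M_h(w)$ by the identity, one at a time. For $h\le m^{-2}$, \eqref{eq:conj} and \eqref{eq:semi} give
\[
\norm{(M_h(w)-w)^\Psi}_{\abs\alpha+2\to0}\le Chm^{\abs\alpha+2}.
\]
Every $f\in\mathcal K$ is a combination, with bounded coefficients, of the identity and a fixed finite list of words. Hence there is an integer $d=d(\mathcal K)$, and for each $f\in\mathcal K$ an operator $M_h(f)$ of duration $h$ and cost $Ch^{-d}$, such that
\begin{equation}\label{eq:one}
\norm{(M_h(f)-f)^\Psi}_{d\to0}\le Chm^d .
\end{equation}

Step 3. Put $\delta=m^{-p-3}$, $h=\delta^{1+d/2}$ and $P_i=M_h(f_i)e^{\delta A}$. By \eqref{eq:one} and the second bound in \eqref{eq:semi},
\[
\norm{(P_i-f_ie^{\delta A})^\Psi}_{0\to0}\le Chm^d(m^2\delta)^{-d/2}=C\delta .
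\]
Let $R_i=e^{\Psi_i}P_ie^{-\Psi_{i-1}}=f_i^{-1}P_i^{\Psi_{i-1}}$. Then $R_i$ differs from $(e^{\delta A})^{\Psi_{i-1}}$ by at most $C\delta$ in operator norm. The adjoint of $(e^{\delta A})^{\Psi}$ is $(e^{\delta A})^{-\overline\Psi}$, so \eqref{eq:semi} gives
\[
\norm{R_i^*}_{0\to0}\le e^{Cm^2\delta},\qquad\norm{R_i^*\phi-\phi}\le Cm^2\delta .
\]
Since $m^3\delta=m^{-p}\le1$, we get
\[
\norm{R_1^*\cdots R_m^*\phi-\phi}\le\sum_{i=1}^m\norm{R_1^*\cdots R_{i-1}^*(R_i^*\phi-\phi)}\le Cm^{-p}.
\]
Put $P=P_m\cdots P_1$. Then $Pv=R_m\cdots R_1(f_1\cdots f_mv)$, and therefore
\[
\abs{\langle f_1\cdots f_mv,\phi\rangle}\le\abs{\langle Pv,\phi\rangle}+Cm^{-p}\norm{f_1\cdots f_mv}.
\]
The operator $P$ has duration $m(\delta+h)\le1/m\le\tau$ and cost $(Ch^{-d})^m\le m^{Cm}$. Let $\tau'=\tau-m(\delta+h)\in[0,T]$. By the choice of $\phi$, the function $e^{-\tau'A}\phi$ is well defined and uniformly bounded in $L^2$. Thus
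\[
\abs{\langle Pv,\phi\rangle}\le C\norm{e^{\tau'A}Pv}\le CN_{\tau'}(Pv)\le Cm^{Cm}N_\tau(v),
\]
and \eqref{eq:prod} follows after enlarging $C$.
\end{proof}

\subsection{Localization and a Nash type inequality}

In this subsection we assume the rank condition. The image of $F=(F_1,\dots,F_n)$ has interior points, so it contains a regular value by Sard's theorem. After translating and rescaling $F$, we may assume that this value is $0$ and that $\abs F\le1/20$. The fibre $F^{-1}(0)=\{x^1,\dots,x^J\}$ is finite and nonempty. Finite combinations of eigenfunctions of $A$ are dense in $C(\T)$, so we can choose real ones, $\phi_1,\dots,\phi_J$, with $\phi_j(x^l)=\delta_{jl}$.

Let $B_\varrho\subset\R^n$ be the ball of radius $\varrho$ about $0$. Fix $\varrho\in(0,1)$ so small that $F^{-1}(B_{3\varrho})$ is the disjoint union of the images of $J$ inverse branches $q\mapsto x^l(q)$. We also require that these branches extend to diffeomorphisms near $\overline{B_{3\varrho}}$, and that the matrix $(\phi_j(x^l(q)))$ be invertible there. Put
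\[
E=\{\abs F<\varrho\},\qquad E'=\{\abs F<\varrho/2\},\qquad\theta=1-\abs F^2\in\B .
\]

\begin{lemma}[Weighted local estimate]\label{lem:local}
There is $C$ such that, for all integers $m\ge2$ and $0\le\mu\le m$, all $1/m\le\tau\le T$ and all $v\in H^1(\T)$, the function $w=\theta^\mu v$ satisfies
\begin{equation}\label{eq:local}
\norm w_{L^2(E)}\le m^{Cm}N_\tau(v)+\frac Cm\norm w_{H^1}.
\end{equation}
\end{lemma}

\begin{proof}
Step 1. Let $p=2n+1$. For $q,\xi\in\R^n$ with $\abs q\le1/10$ and $\abs\xi\le1$, put
\[
\zeta=F-q,\qquad\Phi=-\abs\zeta^2+i\xi\cdot\zeta,\qquad f=\sum_{j=0}^{2p+1}\frac{\Phi^j}{j!}.
\]
Since $\abs\Phi\le2\abs\zeta\le3/10$, we have $\abs{f-1}\le1/2$ and
\[
\abs{fe^{-\Phi}-1}\le\frac{e^{2\abs\Phi}\abs\Phi^{2p+2}}{(2p+2)!}\le\abs\zeta^{2p+2}\le\tfrac12\abs\zeta^2 .
\]
It follows that
\[
\abs{f^m}\le1,\qquad\abs{f^m-e^{m\Phi}}\le m\abs\zeta^{2p+2}e^{-m\abs\zeta^2/2}\le Cm^{-p}.
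\]
These functions $f$, together with $\theta$ and $1$, form a set $\mathcal K$ as in Lemma \ref{lem:prod}. Apply that lemma to $m$ copies of $f$, $\mu$ copies of $\theta$ and $m-\mu$ copies of $1$. We obtain, uniformly in $q$ and $\xi$,
\[
\abs{\langle e^{m\Phi}w,\phi_j\rangle}\le m^{Cm}N_\tau(v)+Cm^{-p}\norm w .
\]
Since $\abs F\le1/20$, we have, uniformly on $\T$ and for some $c>0$,
\[
(m/\pi)^{n/2}\int_{\abs q\le1/10}e^{m\Phi}e^{im\xi\cdot q}\dd q=e^{im\xi\cdot F}+O(e^{-cm}).
\]
Consequently
\begin{equation}\label{eq:fourier}
\abs{\langle e^{im\xi\cdot F}w,\phi_j\rangle}\le m^{Cm}N_\tau(v)+Cm^{n/2-p}\norm w,\qquad\abs\xi\le1 .
\end{equation}

Step 2. Let $\nu_j$ be the image under $F$ of the measure $w\phi_j\dd x$. Its total variation is at most $C\norm w$, and \eqref{eq:fourier} bounds its Fourier transform on $B_m$. Fix a Schwartz function $\kappa$ with integral one whose Fourier transform is supported in $B_1$, and put $\kappa_m=m^n\kappa(m\,\cdot)$. Fourier inversion and $3n/2-p\le-1$ give
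\begin{equation}\label{eq:moll}
\norm{\kappa_m*\nu_j}_{L^\infty}\le m^{Cm}N_\tau(v)+Cm^{-1}\norm w .
\end{equation}
On $B_{3\varrho}$ the measure $\nu_j$ has the density
\begin{equation}\label{eq:dens}
\nu_j(q)=\sum_{l=1}^J\phi_j(x^l(q))\,w(x^l(q))\,\abs{\det Dx^l(q)} .
\end{equation}
Let $\chi\in C_c^\infty(B_{3\varrho})$ be equal to one on $B_{2\varrho}$. Then $\norm{\chi\nu_j}_{H^1(\R^n)}\le C\norm w_{H^1}$, and Plancherel's theorem gives
\[
\norm{\chi\nu_j-\kappa_m*(\chi\nu_j)}_{L^2(\R^n)}\le Cm^{-1}\norm w_{H^1}.
\]
By the decay of $\kappa$, we also have $\abs{\kappa_m*((1-\chi)\nu_j)}\le Cm^{-1}\norm w$ on $B_\varrho$. With \eqref{eq:moll}, this bounds $\norm{\nu_j}_{L^2(B_\varrho)}$ by the right hand side of \eqref{eq:local}. Inverting the matrix in \eqref{eq:dens} gives $\norm w_{L^2(E)}\le C\sum_j\norm{\nu_j}_{L^2(B_\varrho)}$, which completes the proof.
\end{proof}

Let $\Pi_\lambda$ be the spectral projection of $-A$ for the interval $[0,\lambda^2]$. Since $E'$ is open and nonempty, the spectral inequality gives $C$ such that
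\begin{equation}\label{eq:LR}
\norm{\Pi_\lambda u}\le e^{C\lambda}\norm{\Pi_\lambda u}_{L^2(E')},\qquad\lambda\ge1,\quad u\in L^2(\T).
\end{equation}
For the Laplacian see \cite{LR,JL}. Conjugation by the positive first eigenfunction $\phi_0$ turns $A$ into $\phi_0^{-2}\operatorname{div}(\phi_0^2\nabla\,\cdot\,)$ minus a nonnegative constant. Laplacians with a density on compact manifolds are covered by \cite{BM}.

Write $\mathcal E(v)=\norm{\nabla v}^2+\langle av,v\rangle$.

\begin{proposition}[Nash type inequality]\label{prop:nash}
Under the rank condition there is $C_0>0$ such that
\begin{equation}\label{eq:nash}
\norm v^2\le K^{-2}\mathcal E(v)+K^{C_0K}N_\tau(v)^2
\end{equation}
for all integers $K\ge2$, all $2/K\le\tau\le T$ and all $v\in H^1(\T)$.
\end{proposition}

\begin{proof}
We may assume $\norm v=1$ and $\mathcal E(v)\le K^2$. We must show that $N_\tau(v)\ge K^{-CK}$. Put $v(s)=e^{sA}v$ and $I_K=[1/(2K),1/K]$.

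Step 1. Let $s\in I_K$. Jensen's inequality for the spectral measure of $v$ gives $\norm{v(s)}\ge e^{-s\mathcal E(v)}\ge e^{-K}$. For $M\ge1$ we have $\norm{v(s)-\Pi_{MK}v(s)}\le e^{-M^2K/2}$. Hence \eqref{eq:LR} yields
\[
e^{-K}\le e^{CMK}\big(\norm{v(s)}_{L^2(E')}+2e^{-M^2K/2}\big).
\]
Fixing $M$ large, independently of $K$, we obtain $\norm{v(s)}_{L^2(E')}\ge e^{-C_1K}$ on $I_K$.

Step 2. Put $w(s)=\theta^\mu v(s)$. For $s\in I_K$,
\[
\norm{w(s)}\ge(1-\varrho^2/4)^\mu e^{-C_1K},\qquad\norm{w(s)}_{L^2(\T\setminus E)}\le(1-\varrho^2)^\mu .
\]
Take $\mu=C_2K$ with a large fixed integer $C_2$. Then
\begin{equation}\label{eq:mass}
\norm{w(s)}_{L^2(E)}\ge\tfrac12\norm{w(s)},\qquad e^{-C_3K}\le\norm{w(s)}\le1,\qquad s\in I_K .
\end{equation}
Integration by parts gives
\[
\frac12\frac{\mathrm d}{\mathrm ds}\norm w^2=-\mathcal E(w)+\mu^2\norm{w\nabla\log\theta}^2\le-\norm{\nabla w}^2+CK^2\norm w^2 .
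\]
Divide by $\norm w^2$ and integrate over $I_K$. By \eqref{eq:mass}, the integral of $\norm{\nabla w}^2/\norm w^2$ is at most $CK$. So there is $s\in I_K$ with $\norm{w(s)}_{H^1}\le C_4K\norm{w(s)}$.

Step 3. Apply Lemma \ref{lem:local} to this $v(s)$, with $m=C_5K$ and with $\tau-s\ge1/K$ in place of $\tau$. Here the integer $C_5\ge C_2$ is so large that the last term of \eqref{eq:local} is at most $\frac14\norm{w(s)}$. By \eqref{eq:mass},
\[
\tfrac14e^{-C_3K}\le\tfrac14\norm{w(s)}\le m^{Cm}N_{\tau-s}(e^{sA}v)\le m^{Cm}N_\tau(v).
\]
Since $m=C_5K$, this is the required bound.
\end{proof}

\subsection{The rank condition for analytic coefficients}

\begin{lemma}[Rigidity]\label{lem:rigid}
If $a$ and $b$ are real analytic and $H_*=\R^n$, then the rank condition holds.
\end{lemma}

\begin{proof}
All elements of $\B$ are real analytic. Put $H_x=\{\nabla f(x):f\in\B\}$, and let $n'$ be the largest dimension of these spaces. Choose a ball $O$ and $F_1,\dots,F_{n'}\in\B$ whose gradients form a basis of $H_x$ for all $x\in O$. We show that $H_x$ is a constant space $H$ on $O$ and that $H$ satisfies \eqref{eq:split}. Then $H\supset H_*$, so $n'=n$.

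Step 1. For $f,g_1,\dots,g_l\in\B$, the function $\nabla^lf(\nabla g_1,\dots,\nabla g_l)$ belongs to $\B$. For $l=1$ this is \eqref{eq:gamma}. By polarization, the induction step reduces to equal $g_i$, where it follows from
\[
\begin{aligned}
\nabla^{l+1}f(\nabla g,\dots,\nabla g)={}&\Gamma\big(g,\nabla^lf(\nabla g,\dots,\nabla g)\big)\\
&-\tfrac l2\,\nabla^lf\big(\nabla g,\dots,\nabla g,\nabla\Gamma(g,g)\big).
\end{aligned}
\]

Step 2. We use the following observation twice. If $p_0,p_1\in C(\T)$ and $p_0(x+t\xi)+tp_1(x+t\xi)=0$ for all $t\in\R$, then both functions vanish on this line. Indeed $p_1(x+t\xi)\to0$ as $t\to\infty$, and there are $t_i\to\infty$ with $t_i\xi\to0$ in $\T$. Hence $p_1(x+t\xi)=\lim_ip_1(x+(t+t_i)\xi)=0$.

Let $v$ be a smooth vector field on $O$ with $v(x)\perp H_x$, and let $f,g\in\B$. The function
\[
t\mapsto v(x)\cdot\nabla_x\big[f(x+t\nabla g(x))\big]=\nabla f(x+t\nabla g(x))\cdot\big(v(x)+t\nabla^2g(x)v(x)\big)
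\]
is real analytic on $\R$. By Step 1 all its derivatives at $0$ vanish, so it is zero. The observation gives
\[
\nabla f(x+t\nabla g(x))\cdot v(x)=0,\qquad x\in O,\ t\in\R .
\]
Differentiate this identity along $v$. With $\xi=\nabla g(x)$ we get
\[
\nabla^2f(x+t\xi)\big(v,v+t\nabla^2g(x)v\big)+\nabla f(x+t\xi)\cdot(v\cdot\nabla)v=0 .
\]
The observation now gives $\nabla^2f(x+t\xi)(v,\nabla^2g(x)v)=0$. Taking $f=g$ and $t=0$, we find $\nabla^2g(x)v(x)=0$.

Thus the symmetric matrix $\nabla^2g(x)$ has its range in $H_x$. In particular each $\partial_k\nabla F_i$ is a combination of the $\nabla F_j$ with smooth coefficients on $O$. For a fixed vector $e$, the functions $e\cdot\nabla F_i$ therefore solve a homogeneous linear differential system along every segment in $O$. If they all vanish at one point, they vanish on $O$. Hence $H_x=H$ is constant on $O$. By analyticity, every $f\in\B$ is invariant under translations by $H^\perp$ on the whole torus. In particular $\sigma(b)\subset H$.

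Step 3. It remains to show that $\sigma(a)\subset H\cup H^\perp$, and we may assume $H\ne\{0\}$. Let $\mathsf G=(\Gamma(F_i,F_j))$ and $G=\det\mathsf G\in\B$. The set $\{G\ne0\}$ is dense. For $f\in\B$ put
\[
(c_{ij})=\operatorname{adj}(\mathsf G)\,\big(\nabla^2f(\nabla F_k,\nabla F_l)\big)_{k,l}\,\operatorname{adj}(\mathsf G).
\]
This symmetric matrix has entries in $\B$, and $G^2\nabla^2f=\sum c_{ij}\nabla F_i\otimes\nabla F_j$. Indeed both forms annihilate $H^\perp$ and agree on the pairs $(\nabla F_k,\nabla F_l)$. The principal part of $[\Delta,X_f]$ is $4\nabla^2f(\nabla,\nabla)$, so
\[
L=G[\Delta,X_f]G-\sum_{i,j}X_{F_i}c_{ij}X_{F_j}
\]
has order at most one. It has real coefficients, and it is formally self-adjoint because each $X_g$ is skew-adjoint. Hence $L$ is multiplication by a function. This function is invariant under $H^\perp$, since every operator in the formula commutes with those translations.

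Since $[A,X_f]=[\Delta,X_f]+2\nabla f\cdot\nabla a$, the function $L+2G^2\nabla f\cdot\nabla a$ belongs to $\B$, and so it is also invariant under $H^\perp$. Differentiating along $e\in H^\perp$ gives $G^2\nabla^2a(e,\nabla f)=0$. Taking $f=F_1,\dots,F_{n'}$, we find $\nabla^2a(e,e')=0$ on $\T$ for all $e\in H^\perp$ and $e'\in H$. Thus $(k\cdot e)(k\cdot e')=0$ for all such $e,e'$ and all $k\in\sigma(a)$, which means that $k\in H\cup H^\perp$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:pfmain}

\begin{proof}
Fix $0<t\le s\le T$ and put $Q(r)=\E\norm{y(r)}^2$. By It\^o's formula, $Q$ is absolutely continuous and
\begin{equation}\label{eq:energy}
Q'\le-2\,\E\,\mathcal E(y)+\beta^2Q\qquad\text{almost everywhere}.
\end{equation}
Fix a number $Q_*>Q(s)$ and define the levels $L_K=2K^{C_0K}Q_*$.

Step 1. Let $K\ge\max\{2,2\beta,4/t\}$ be an integer. For $r\le t/2$ we have $s-r\ge2/K$. Apply \eqref{eq:nash} to $y(r)$ with $\tau=s-r$, take expectations and use \eqref{eq:chaos}. For almost every $r\le t/2$ this gives
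\[
Q(r)\le K^{-2}\,\E\,\mathcal E(y(r))+\tfrac12L_K .
\]
By \eqref{eq:energy}, $Q'\le-K^2Q/2$ almost everywhere on $\{r\le t/2:Q(r)>L_K\}$. In particular $Q$ cannot cross $L_K$ upwards, and
\[
Q(r_2)\le\max\big\{L_K,\ e^{-K^2(r_2-r_1)/2}Q(r_1)\big\},\qquad0\le r_1\le r_2\le t/2 .
\]
Put $\ell_K=2K^{-2}\log(L_{K+1}/L_K)\le CK^{-2}\log K$. We have shown that
\begin{equation}\label{eq:step}
Q(r)\le L_{K+1}\ \text{ and }\ r+\ell_K\le t/2\quad\Longrightarrow\quad Q(r+\ell_K)\le L_K .
\end{equation}

Step 2. Let $K_1=\lceil C_*t^{-1}\log(e+t^{-1})\rceil$. If $C_*$ is large enough, independently of $t\in(0,T]$, then $K_1\ge\max\{2,2\beta,4/t\}$ and
\[
\sum_{K\ge K_1}\ell_K\le CK_1^{-1}\log K_1\le t/2 .
\]
Choose $K_2>K_1$ with $Q(0)\le L_{K_2}$. Applying \eqref{eq:step} for $K=K_2-1,\dots,K_1$, we find $r\le t/2$ with $Q(r)\le L_{K_1}$. Then \eqref{eq:energy} gives
\[
Q(t)\le2e^{\beta^2T}K_1^{C_0K_1}Q_* .
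\]
Since $K_1\log K_1\le Ct^{-1}\log^2(e+t^{-1})$, letting $Q_*$ decrease to $Q(s)$ proves \eqref{eq:back}.

Step 3. By \eqref{eq:chaos} and \eqref{eq:back},
\[
\E\norm{\nabla y(t)}^2\le Ct^{-1}Q(t/2)\le Ct^{-1}\Theta(t/2)Q(t).
\]
This is \eqref{eq:freq} after enlarging the constant in $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:char}}\label{subsec:pfchar}

\begin{proof}
Lemma \ref{lem:rigid} shows that (1) implies (2), and Theorem \ref{thm:main} shows that (2) implies (3) and (4). Suppose that $H=H_*\ne\R^n$. We show that (3) and (4) fail.

The space $H$ is spanned by integer vectors, and hence so is $V=H^\perp\ne\{0\}$. By \eqref{eq:split} we can write $a=a'+a''$, with real $a',a''$ such that $\sigma(a')\subset H$ and $\sigma(a'')\subset V$. The functions with Fourier support in $V$ form an infinite dimensional space that reduces $\Delta-a''$. It therefore contains normalized eigenfunctions $\varphi_j$ with eigenvalues $-\lambda_j\to-\infty$.

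Let $y'$ solve \eqref{eq:fwd} with $a'$ in place of $a$ and with $y'(0)=1$. Its Fourier support lies in $H$, so $\nabla\varphi_j\cdot\nabla y'=0$. Hence $y_j(r)=e^{-\lambda_jr}\varphi_jy'(r)$ solves \eqref{eq:fwd}. The Fourier supports of $\abs{\varphi_j}^2$ and $\abs{y'}^2$ meet only at $0$, and thus
\[
\E\norm{y_j(r)}^2=(2\pi)^{-n}e^{-2\lambda_jr}\,\E\norm{y'(r)}^2 .
\]
The last factor is positive, because $\E y'(r)=e^{r(\Delta-a')}1\ne0$. So $\E\norm{y_j(t)}^2/\E\norm{y_j(T)}^2\to\infty$, and (3) fails. In the same way, $\E\norm{\nabla y_j(t)}^2/\E\norm{y_j(t)}^2\ge\norm{\nabla\varphi_j}^2\to\infty$, and (4) fails.

Finally, for $a=0$ the space $H_*$ is the span of $\sigma(b)$, and $e\perp\sigma(b)$ if and only if $e\cdot\nabla b\equiv0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $\sigma(b)\subset\{\abs k\le d\}$ with $d\ge1$, and let $y_0$ be the normalized function $\cos(Kx_1)$. The term $l=0$ of \eqref{eq:N} gives $\E\norm{y(t)}^2\ge e^{-2tK^2}$. If $l\le K/(2d)$, every semigroup factor in $U_T(s)y_0$ acts on frequencies of modulus at least $K/2$. Hence there is $c_1>0$ such that, for large $K$,
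\[
\E\norm{y(T)}^2\le e^{\beta^2T}e^{-TK^2/2}+\sum_{l>K/(2d)}\frac{(\beta^2T)^l}{l!}\le e^{-c_1K\log K}.
\]
Take $K=\lfloor c_1\log(1/t)/(4t)\rfloor$. For small $t$ we have $K\ge1/t$, and so $2tK^2\le\frac12c_1K\log K$. The ratio of the two second moments is then at least $\exp(\frac12c_1K\log(1/t))$, which is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reach}}

\begin{proof}
Let $\mathcal R$ be the space of terminal values of the uncontrolled solutions on $[t_*,T]$ with data in $L^2_{\mathcal F_{t_*}}(\Omega;L^2(\T^n))$. Then $\mathcal Y\subset\mathcal R$, and it suffices to prove the assertions for $\mathcal R$. Our earlier results apply on $[t_*,T]$ after a shift of time.

Step 1. If $H_*=\{0\}$, assertion (1) is empty. If $H_*=\R^n$, the inequality in (1) holds on $\mathcal R$ by Lemma \ref{lem:rigid} and \eqref{eq:freq}. Otherwise let $H$, $V$, $a'$ and $a''$ be as in Section \ref{subsec:pfchar}, and put
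\[
\T_H=H/(H\cap2\pi\Z^n),\qquad\T_V=V/(V\cap2\pi\Z^n).
\]
The product $\T_H\times\T_V$ is a finite, locally isometric cover of $\T^n$. Lifting to it multiplies all squared $L^2$ norms by the same number. Let $(\psi_j)$ be an orthonormal basis of eigenfunctions of $\Delta-a''$ on $\T_V$, with eigenvalues $-\gamma_j$. The lift of a solution can be written as
\[
\sum_je^{-\gamma_j(t-t_*)}y_j(t,x')\psi_j(x''),
\]
where each $y_j$ solves the equation on $\T_H$ with coefficients $(a',b)$. For this pair, the space of Definition \ref{def:H} is all of $H$. By Lemma \ref{lem:rigid} and \eqref{eq:freq} on the flat torus $\T_H$,
\[
\E\norm{\nabla y_j(T)}^2\le C\,\E\norm{y_j(T)}^2
\]
with $C$ independent of $j$. Multiplying by $e^{-2\gamma_j(T-t_*)}$ and summing gives the inequality in (1) on $\mathcal R$. It extends to $\overline{\mathcal R}$, because $\mathcal R$ is a linear space and $e\cdot\nabla$ is a closed operator.

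Step 2. Let $H_*=\R^n$, and let $y^i$ be uncontrolled solutions on $[t_*,T]$ with $y^i(T)\to\eta$. By \eqref{eq:back}, applied to differences, $y^i(t)$ converges in $L^2_{\mathcal F_t}(\Omega;L^2(\T^n))$ for each $t>t_*$. By well-posedness, the limit solves the equation on every interval $[t,T]$ with $t>t_*$, and its terminal value is $\eta$. This proves (2).

Step 3. If $b$ is not constant, take $0\ne k\in\sigma(b)$. For large $j$, the function $\cos(jk\cdot x)$ violates the inequality in (1) with $e=k/\abs k$. Hence $\mathcal R$ is not dense. If $b$ is constant, every element of $\mathcal R$ is the product of $e^{b(W(T)-W(t_*))}$ and an $\mathcal F_{t_*}$-measurable function. Choose a nonzero square integrable function of $W(T)-W(t_*)$ that is orthogonal to this exponential. Regarded as a constant in $x$, it is orthogonal to $\mathcal R$ by independence.

In both cases there is a nonzero $\eta\perp\mathcal R$, which we may take real. Let $(z,Z)$ solve \eqref{eq:bwd} with $z(T)=\eta$, and let $t\le t_*$. Every uncontrolled solution $y$ on $[t,T]$ has $y(T)\in\mathcal R$. The duality identity \cite[Lemma~3.9]{LiuWu} on that interval gives
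\[
\E\langle y(t),z(t)\rangle=\E\langle y(T),\eta\rangle=0 .
\]
Choosing $y(t)=z(t)$ shows that $z(t)=0$. This proves (3).
\end{proof}

\end{document}
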